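\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\Bin}{\mathbf{Bin}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\mh}{\widehat m_0}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\Hn}{\mathcal H_0}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{The price of cross-fitting in null proportion estimators\\ with plug-in FDR control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For independent $p$-values, the plug-in Benjamini--Hochberg procedure controls the FDR when the number of true nulls is estimated by a safety margin plus a sum of monotone transformations of the $p$-values, fixed in advance. We ask what happens when the transformation of each $p$-value is learned from the other $p$-values. As is usual for data-driven tuning, $p$-values below a cap are masked during learning, and only these may be rejected.

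For leave-one-out choices among Storey thresholds in $[0,\lambda]$ and their mixtures, with the usual margin $1/(1-\lambda)$ and a cap below $\lambda$, we prove that $\FDR\le\alpha/(1-\lambda^2)$ for any number of tests. This bound is attained in the limit whenever $\alpha\le1-\lambda$. At nominal level $5\%$, the worst-case FDR is therefore $6.7\%$ for $\lambda=1/2$ and $51\%$ for $\lambda=0.95$.

With a fixed number $K$ of folds the price is additive. For transformations of mean at least $1-\lambda$, and allowing a constant floor on the estimate, the critical margin is $1/(1-\lambda)$ for $K=2$ and strictly larger for $K\ge3$. For $\lambda=1/2$ it equals $(K+5)/4$ to within $1/(4K-4)$. The upper bounds also hold for the three discrete adjustments of Meah and D\"ohler.
\end{abstract}

\section{Introduction}

\subsection{Background}

The procedure of \citet{BH95}, BH for short, gains power when the number $m$ of hypotheses in its critical values is replaced by a good estimate of the number $m_0$ of true nulls. \citet{MD} established finite-sample control of the false discovery rate (FDR) for a large class of such estimates. Let $\G$ be the set of non-decreasing functions $g:[0,1]\to[0,1]$ with $\nu(g)=\int_0^1g>0$. Their main result is that, under independence, the estimator
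\begin{equation}\label{eq:est}
\mh=C+\sum_{i=1}^m\frac{g_i(p_i)}{\nu(g_i)}
\end{equation}
gives plug-in FDR control for any fixed $g_1,\dots,g_m\in\G$, with safety margin $C=1/\min_i\nu(g_i)$. The class contains the estimator of \citet{STS}, where $g_i(u)=\ind{u>\lambda}$, and a variant of that of \citet{PC}.

Good transformations depend on the unknown alternatives. \citet[Section 6]{MD} optimize them under a model specified a priori, and ask in their discussion whether data-dependent tuning can be brought into their class. Finite-sample guarantees for such tuning exist when all hypotheses share their thresholds. Some rest on martingale arguments \citep{HJ,MLJ,Gao}. \citet{GR} instead minimize Storey's estimator over the threshold and correct it by a factor that tends to one.

The form of \eqref{eq:est} suggests a more flexible approach: choose $g_i$ in any way from the $p$-values other than $p_i$. Every null term then still has mean at least one, so the selection causes no downward bias. This is the logic of cross-fitting, which \citet{IH} used successfully for hypothesis weights. Plug-in control, however, depends on the mean of $1/\mh$, and cross-fitting makes the terms of \eqref{eq:est} dependent.

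This dependence has been studied for cross-validated risk estimates. \citet{KR} used a parity construction to show how unreliable leave-one-out estimates can be, and \citet{BKL} analyzed $K$-fold and sequential validation. Recent worst-case results on the variance appear in \citet{NUW} and \citet{VCV}. Our examples borrow the parity idea, which is also familiar from hat-guessing puzzles. Those results concern second moments, and do not give the FDR bounds below. We also note that \citet{IWR} improve on \eqref{eq:est} by a different use of leave-one-out: they keep the $g_i$ fixed and remove $p_h$ from the estimate used to test hypothesis $h$.

\subsection{Contributions}

We quantify how far the requirement of fixed transformations can be relaxed.
\begin{itemize}
\item For leave-one-out choices among Storey transformations and their mixtures, we find the exact worst-case inflation of the FDR (Theorem~\ref{thm:loo}). The upper bound holds for every $m$. No margin of order $o(m)$ removes the inflation. Even the natural rule that picks the smaller of two Storey estimates violates the level (Proposition~\ref{prop:natural}).
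\item For $K$-fold choices among all transformations of mean at least $1-\lambda$, we bound the margin that is needed when a constant floor on $\mh$ is allowed (Theorem~\ref{thm:folds}). Two folds leave this critical margin unchanged, and three folds do not. It grows linearly in $K$, with slope exactly $1/4$ when $\lambda=1/2$.
\end{itemize}
The rest of this section fixes the setting. Section~\ref{sec:loo} treats leave-one-out rules, Section~\ref{sec:folds} treats sequential and $K$-fold rules, and Section~\ref{sec:discrete} extends the upper bounds to estimators adjusted for discreteness. Section~\ref{sec:disc} lists what remains open. Proofs are given in the Appendix.

\subsection{Distributional assumptions and selection rules}

Throughout, $p_1,\dots,p_m$ are mutually independent with values in $[0,1]$. The set of true nulls is $\Hn$, with $m_0=|\Hn|$, and $\P(p_i\le t)\le t$ for all $t\in[0,1]$ and $i\in\Hn$. By the \emph{complete null} we mean the model in which $m_0=m$ and all $p_i$ are uniform.

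Fix a level $\alpha\in(0,1)$ and a cap $\kappa\in(0,1)$. The plug-in BH procedure rejects the hypotheses with the $\hat k$ smallest $p$-values, where $p_{(0)}=0$ and
\begin{equation}\label{eq:BH}
\hat k=\max\Big\{\ell\in\{0,\dots,m\}:\ p_{(\ell)}\le\kappa\wedge\frac{\alpha\ell}{\mh}\Big\}.
\end{equation}
The estimator has the form \eqref{eq:est}, with a deterministic margin $C>0$ and with transformations selected as follows.

\begin{definition}
A \emph{rule} selects each $g_i$ from a set of candidates, as a measurable function of the masked values $p_j\vee\kappa$, $j\in J_i$. The rule is
\begin{itemize}
\item \emph{leave-one-out} if $J_i=\{j:j\ne i\}$;
\item \emph{$K$-fold} if the indices are split in advance into $K$ folds, of any sizes, and $J_i$ is the complement of the fold of $i$;
\item \emph{sequential} if $J_i=\{j:j<i\}$.
\end{itemize}
\end{definition}

Rules of the last two types are special leave-one-out rules. For $0\le\lambda_0<\lambda<1$ we consider two sets of candidates:
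\[
\G_\lambda=\{g\in\G:\nu(g)\ge1-\lambda\},\qquad
\M_{\lambda_0,\lambda}=\{g\in\G: g=0\text{ on }[0,\lambda_0),\ g=1\text{ on }(\lambda,1]\}.
\]
Up to null sets, $\M_{\lambda_0,\lambda}$ consists of the mixtures of the Storey transformations $\ind{u>t}$ with $t\in[\lambda_0,\lambda]$. It is contained in $\G_\lambda$. For fixed transformations in $\G_\lambda$, the margin $1/(1-\lambda)$ is sufficient by the result of \citet{MD}.

\subsection{An FDR bound for plug-in estimates}

Let $p_{0,h}$ be the vector of $p$-values with $p_h$ set to zero. The following lemma is a minor variant of Theorem 11 of \citet{BR}; see also Theorem 3.1 of \citet{GR}.

\begin{lemma}\label{lem:fdr}
Let $\mh>0$ be any estimator that is non-decreasing in $p_h\in[0,\kappa]$, for every $h$ and all values of the other $p$-values. Then \eqref{eq:BH} satisfies
\[
\FDR\le\alpha\sum_{h\in\Hn}\E\Big(\frac1{\mh(p_{0,h})}\Big).
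\]
\end{lemma}

The lemma applies to every rule, because no $g_i$ changes while $p_h$ moves in $[0,\kappa]$. Only our upper bounds need the cap. All our counterexamples are under the complete null, where the FDR is the probability of at least one rejection. They therefore persist if the cap is removed or the margin is made smaller, for instance by using $1/\min_i\nu(g_i)$ in place of $1/(1-\lambda)$.

\section{A sharp result for leave-one-out estimators}\label{sec:loo}

Our main result expresses the worst case through the relative width
\[
\delta=\frac{\lambda-\lambda_0}{1-\lambda_0}
\]
of the range of thresholds. If $\lambda_0=0$, then $\delta=\lambda$.

\begin{theorem}\label{thm:loo}
Let $0\le\lambda_0<\lambda<1$ and $C=1/(1-\lambda)$.
\begin{itemize}
\item[(a)] For every $m$ and every leave-one-out rule with candidates in $\M_{\lambda_0,\lambda}$,
\[
\FDR\le\frac{\alpha}{1-\delta^2}.
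\]
\item[(b)] If $\kappa\le\lambda$ and $\alpha\le1-\delta$, there are leave-one-out rules, using only the Storey thresholds $\lambda_0$ and $\lambda$, for which $\FDR\to\alpha/(1-\delta^2)$ under the complete null as $m\to\infty$.
\end{itemize}
\end{theorem}

In particular, running the procedure at level $(1-\delta^2)\alpha$ restores control for all rules in (a). Part (b) is a case of the following construction, which is not restricted to Storey transformations.

\begin{proposition}\label{prop:parity}
Let $g,g'\in\G$, $x=g/\nu(g)$ and $x'=g'/\nu(g')$. Assume that $d=\frac12\int_0^1|x-x'|>0$ and that $B=\{x>x'\}$ is contained in $(\kappa,1]$. Let $g_i=g$ if $\#\{j\ne i:p_j\in B\}$ is even, and $g_i=g'$ otherwise. If $C=o(m)$ and $\alpha\le1-d$, then under the complete null
\[
\liminf_{m\to\infty}\FDR\ge\frac{\alpha}{1-d^2}.
\]
\end{proposition}

The mechanism is as follows. If the total number of $p$-values in $B$ is even, every hypothesis contributes the smaller of its two possible terms to \eqref{eq:est}. If it is odd, every hypothesis contributes the larger. Hence $\mh/m$ is close to $1-d$ or $1+d$, each with probability about one half, although its mean is close to one. For the thresholds $\lambda$ and $\lambda_0$ we have $d=\delta$. For Storey's threshold $1/2$ against the Pounds--Cheng transformation $g'(u)=u$ we have $d=1/4$.

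Part (a) says that the continuum of intermediate thresholds does no further harm. The difficulty is that the choices made for different hypotheses interact in $1/\mh$. We separate them by a weighted Jensen inequality, with weights for which the parity rule gives equality. This bounds $1/\mh$ by a sum of terms that each involve a single $g_i$. Each term can then be optimized exactly, given the other $p$-values.

The parity rule is contrived, but a rule that an analyst might actually use also fails.

\begin{proposition}\label{prop:natural}
Let $\kappa\le\lambda_0<\lambda<1$. For each $i$, use the Storey threshold $t\in\{\lambda_0,\lambda\}$ that minimizes $\sum_{j\ne i}\ind{p_j>t}/(1-t)$, with ties resolved in favor of $\lambda_0$. If $1\le C=o(\sqrt m)$, then under the complete null
\[
\liminf_{m\to\infty}\sqrt m\,(\FDR-\alpha)>0 .
\]
\end{proposition}

\begin{remark}\label{rem:full}
For the larger set $\G_\lambda$ the worst-case inflation has the same order $1/(1-\lambda)$. Every leave-one-out rule with candidates in $\G_\lambda$ and $C\ge1$ satisfies $\FDR\le2\alpha/(1-\lambda)$, as shown in the Appendix.
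\end{remark}

\section{Safety margins for sequential and $K$-fold estimators}\label{sec:folds}

We begin with two simple guarantees. They transfer the martingale and convexity arguments of \citet{BKL} to the inverse moment.

\begin{proposition}\label{prop:simple}
Let the candidates lie in $\G_\lambda$. For every $m$, we have $\FDR\le\alpha$ for
\begin{itemize}
\item[(a)] every sequential rule with $C=1/(1-\lambda)$;
\item[(b)] every $K$-fold rule with $C=K/(1-\lambda)$.
\end{itemize}
\end{proposition}

The result of \citet{MD} thus extends to sequential learning with the usual margin. For $K$ folds, the question is how much of the factor $K$ is needed. To separate this question from effects at small $m_0$, we allow a floor on the estimate that does not depend on $m$.

\begin{definition}
Fix $\alpha$ and $\kappa<\lambda<1$. A margin $C>0$ is \emph{sufficient for $K$ folds} if there is a constant $n_0$ with the following property. The estimator $\mh\vee n_0$ gives $\FDR\le\alpha$ for every $m$, every $K$-fold rule with candidates in $\G_\lambda$, and all independent $p$-values with super-uniform nulls. The \emph{critical margin} $C_K$ is the infimum of the sufficient margins.
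\end{definition}

\begin{theorem}\label{thm:folds}
Let $K\ge2$, $\alpha\in(0,1)$ and $0<\kappa<\lambda<1$.
\begin{itemize}
\item[(a)] Every margin $C>1+\dfrac{K^2}{4(K-1)}\cdot\dfrac{\lambda}{1-\lambda}$ is sufficient for $K$ folds.
\item[(b)] $C_2=1/(1-\lambda)$, and $C_K>1/(1-\lambda)$ for every $K\ge3$.
\item[(c)] $C_K\ge1+\Big(\dfrac12+\dfrac{K-1}{2\pi}\Big)\dfrac{\lambda}{1-\lambda}$. For $\lambda=1/2$,
\[
\frac{K+5}4\le C_K\le\frac{K+5}4+\frac1{4(K-1)} .
\]
\end{itemize}
The lower bounds hold already for rules that use only Storey transformations.
\end{theorem}

For $\lambda=1/2$ the usual margin is $2$. The critical margin lies in $[2.5,2.57]$ for five folds and in $[3.75,3.78]$ for ten.

The constant in (a) comes from monotonicity. The normalized candidates $g/\nu(g)$ all lie in a ball of $L^2[0,1]$ with a diameter joining the constant $1$ to Storey's function $\ind{u>\lambda}/(1-\lambda)$. A rule can correlate the folds only by moving around in this ball, and therefore away from the point of largest variance. With two folds the variance lost in this way is at least the covariance gained. With three folds it need not be.

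\section{Extension to discrete $p$-values}\label{sec:discrete}

Suppose now that $p_i$ takes values in a known finite set $\mathcal S_i\subset(0,1]$ containing $1$, and that $\P(p_i\le s)=s$ for $s\in\mathcal S_i$ and $i\in\Hn$. Let $q_i(u)$ be the smallest element of $\mathcal S_i\cup\{0\}$ that is at least $u$. Given the data, draw randomized $p$-values $\tilde p_i$ independently and uniformly from $\{u:q_i(u)=q_i(p_i)\}$. With the $g_i$ selected from the original $p$-values, put $W=C+\sum_ig_i(\tilde p_i)/\nu(g_i)$. The three adjustments of \citet{MD} then become
\[
\mh^{\rm resc}=C+\sum_{i=1}^m\frac{g_i(p_i)}{\nu(g_i\circ q_i)},\qquad
\mh^{\rm mean}=\E(W\mid p),\qquad
\mh^{\rm rand}=\frac1{\E(1/W\mid p)} .
\]

\begin{proposition}\label{prop:discrete}
In this setting, Theorem~\ref{thm:loo}(a), Proposition~\ref{prop:simple} and Theorem~\ref{thm:folds}(a) hold for $\mh^{\rm mean}$ and $\mh^{\rm rand}$. They also hold for $\mh^{\rm resc}$, with $\delta$ replaced by $\lambda$ in Theorem~\ref{thm:loo}(a).
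\end{proposition}

\section{Discussion}\label{sec:disc}

Sequential, $K$-fold and leave-one-out learning all preserve the conservative bias of \eqref{eq:est}, but their worst-case effects on the FDR differ. Sequential learning needs no correction. Learning on $K$ folds needs a margin of order $K$. Leave-one-out learning among Storey mixtures can multiply the FDR by $1/(1-\delta^2)$, however large $m$ is. By contrast, the correction of \citet{GR} for choosing one common threshold from the full sample vanishes asymptotically. In the worst case, therefore, leaving each $p$-value out of its own choice is less safe than making a single choice from all of them.

Three questions remain. We have not determined $C_K$ exactly for $K\ge3$. The floor in Theorem~\ref{thm:folds}(a) is not explicit, and we make no claim about the critical margin itself being sufficient. Finally, for leave-one-out rules on all of $\G_\lambda$, we have only located the worst-case inflation factor between $1/(1-\lambda^2)$ and $2/(1-\lambda)$.

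\appendix
\section{Auxiliary results and proofs}

Throughout the Appendix,
\[
\nu=1-\lambda,\qquad c=\frac1\nu,\qquad r=\frac\lambda\nu=c-1,\qquad s_t(u)=\frac{\ind{u>t}}{1-t}.
\]
A \emph{rule on $n$ uniforms} is defined like a rule, with independent uniform variables $U_1,\dots,U_n$ in place of the $p$-values and without masking. Folds may be empty. For such a rule we write
\[
x_i=g_i/\nu(g_i),\qquad S=\sum_{i=1}^nx_i(U_i).
\]
Since $x_i$ has integral one and is independent of $U_i$, we have $\E S=n$. If $g_i\in\G_\lambda$, then $0\le x_i\le c$.

\subsection{Some auxiliary results}

\begin{lemma}[Reduction to uniforms]\label{lem:reduce}
Fix a type of rule, a set of candidates and a margin $C$. Let $b_n$ be the supremum of $\E(1/(C+S))$ over such rules on $n$ uniforms. Then every such rule on $p_1,\dots,p_m$ satisfies $\E(1/\mh(p_{0,h}))\le b_{m_0-1}$ for $h\in\Hn$. In particular, $\FDR\le\alpha m_0b_{m_0-1}$ if $m_0\ge1$.
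\end{lemma}

\begin{proof}
Set $p_h=0$, condition on the non-null $p$-values, and drop the non-negative terms of \eqref{eq:est} with $i\notin\Hn\setminus\{h\}$. Write each remaining $p_i$ as its quantile function evaluated at $U_i$. Super-uniformity gives $p_i\ge U_i$, so $x_i(p_i)\ge x_i(U_i)$. The $g_i$ now form a rule of the same type on $m_0-1$ uniforms. The last claim follows from Lemma~\ref{lem:fdr}.
\end{proof}

The next lemma is the main step towards Theorem~\ref{thm:loo}(a).

\begin{lemma}[Decoupling]\label{lem:core}
Let $0<C\le2$ and $N=\#\{i:U_i>\lambda\}$. Every leave-one-out rule on $n$ uniforms with candidates in $\M_{0,\lambda}$ satisfies
\[
\E\Big(\frac1{C+S}\Big)\le\E\Big(\frac{C+n}{(C+N)(C+n+rN)}\Big).
\]
\end{lemma}

\begin{proof}
The case $n=0$ is trivial. For $n\ge1$, let $w_i=r$ if $U_i>\lambda$ and $w_i=1$ otherwise, and put
\[
A=C+N,\qquad T=\sum_iw_i=rN+n-N,\qquad V_i=x_i(U_i)-\ind{U_i>\lambda}.
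\]
We have $V_i\ge0$, because $x_i=1/\nu(g_i)\ge1$ on $(\lambda,1]$. Since $C+S=\sum_i(w_i/T)(A+TV_i/w_i)$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\frac1{C+S}\le\sum_i\frac{w_i/T}{A+TV_i/w_i}=\frac1A-\sum_i\Gamma_i,
\qquad\Gamma_i=\frac{V_i}{A(A+TV_i/w_i)} .
\end{equation}

Fix $i$ and condition on $(U_j)_{j\ne i}$, which fixes $x_i$. The conditional mean of $\Gamma_i$ is a functional $\gamma(x_i)$. It is concave, because $A$, $T$ and $w_i$ do not involve the transformations. We claim that
\begin{equation}\label{eq:claim}
\gamma(x_i)\ge\gamma(s_\lambda).
\end{equation}
Almost everywhere, $g_i$ is the distribution function of a probability measure $\rho$ on $[0,\lambda]$. Thus $x_i$ is the mixture of the $s_t$ under the probability measure $(1-t)\rho(dt)/\nu(g_i)$. By concavity, it is enough to prove \eqref{eq:claim} for $x_i=s_t$ with $t\in[0,\lambda]$.

Let $k=\#\{j\ne i:U_j>\lambda\}$. The pair $(A,T)$ equals
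\[
(A_0,T_0)=(C+k,\ rk+n-k)\ \text{ if }U_i\le\lambda,\qquad
(A_1,T_1)=(A_0+1,\ T_0+r-1)\ \text{ if }U_i>\lambda .
\]
Write $1/(1-t)=1+r\beta$ with $\beta\in[0,1]$. Then $V_i$ equals $0$, $1+r\beta$ or $r\beta$ according as $U_i$ lies in $[0,t]$, $(t,\lambda]$ or $(\lambda,1]$. Using $(\lambda-t)(1+r\beta)=\lambda(1-\beta)$ and $\nu r=\lambda$, we find
\[
\gamma(s_t)=\frac{\lambda(1-\beta)}{A_0\big(A_0+(1+r\beta)T_0\big)}+\frac{\lambda\beta}{A_1(A_1+\beta T_1)} .
\]
Subtracting the value at $\beta=1$ gives
\[
\gamma(s_t)-\gamma(s_\lambda)=\lambda(1-\beta)\left[\frac1{A_0\big(A_0+(1+r\beta)T_0\big)}-\frac1{(A_1+T_1)(A_1+\beta T_1)}\right].
\]
It remains to show that the affine function
\[
D(\beta)=(A_1+T_1)(A_1+\beta T_1)-A_0\big(A_0+(1+r\beta)T_0\big)
\]
is non-negative at $0$ and at $1$. Since $A_1>A_0$ and $A_1+T_1=A_0+T_0+r$, we have $D(0)>0$. Since $C\le2$, we have $rA_0\le2r+T_0$, and therefore
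\[
D(1)=(T_0+r)^2+A_0(T_0+2r)-rA_0T_0\ge(T_0+r)^2-(2r+T_0)T_0=r^2 .
\]
This proves \eqref{eq:claim}.

It follows that $\E\Gamma_i\ge\E\big(r\ind{U_i>\lambda}/(A(A+T))\big)$. Summing over $i$ in \eqref{eq:jensen} bounds $\E(1/(C+S))$ by the mean of
\[
\frac1A-\frac{rN}{A(A+T)}=\frac{C+n}{(C+N)(C+n+rN)} .\qedhere
\]
\end{proof}

\begin{lemma}[A binomial inequality]\label{lem:bin}
Let $N\sim\Bin(n,\nu)$ and $C=\min(c,2)$. Then
\[
\E\Big(\frac{C+n}{(C+N)(C+n+rN)}\Big)\le\frac1{(n+1)(1-\lambda^2)} .
\]
\end{lemma}

\begin{proof}
Write the left side as $\E f(N)$. In each of two cases we express it as $\E\chi(Y)/((n+1)\nu)$ and show that $\E\chi(Y)\le1/(1+\lambda)$.

\emph{Case $\lambda\le1/2$.} Here $C=1+r$ and $r\le1$. Let $M=n+1$ and $Y\sim\Bin(M,\nu)$. The identity $M\nu\,\E f(N)=\E(Yf(Y-1))$ gives the required form, with
\[
\chi(y)=\frac{y(M+r)}{(y+r)(M+ry)}
=\frac1{1+\lambda}+r\left[\frac{M-y-ry}{(1+2r)(M+ry)}-\frac{M-y}{(y+r)(M+ry)}\right].
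\]
The binomial law satisfies $\E(rY\phi(Y))=\E((M-Y)\phi(Y+1))$. Applying this to $\phi(y)=1/(M+ry)$ yields
\[
\E\chi(Y)-\frac1{1+\lambda}
=r\,\E\left[\frac{M-Y}{M+rY}\Big(\frac r{(1+2r)(M+rY+r)}-\frac1{Y+r}\Big)\right].
\]
This is non-positive, because $r(Y+r)\le M+rY+r$.

\emph{Case $\lambda>1/2$.} Here $C=2$. Let $M=n+2$, $Y\sim\Bin(M,\nu)$ and $\mu=M\nu$. The identity $M(M-1)\nu^2\,\E f(N)=\E(Y(Y-1)f(Y-2);\,Y\ge2)$ gives the required form, with
\[
\chi(0)=\chi(1)=0,\qquad\chi(y)=\frac{y-1}{\mu+\lambda(y-2)}\quad(y\ge2).
\]
Suppose first that $\mu\le3$. For integers $y\ge2$,
\[
y\big(\mu+\lambda(y-2)\big)-(1+\lambda)\mu(y-1)=\lambda(y-2)(y-\mu)+\mu\nu\ge0 .
\]
Hence $\chi(Y)\le Y/((1+\lambda)\mu)$, and the claim follows on taking means.

Suppose now that $\mu>3$. Put $a=\mu-\lambda>2$ and $z=y-1$. Then
\[
\chi(y)\le\frac{z+\lambda a}{(1+\lambda)^2a}\qquad(y=0,1,2,\dots).
\]
For $y=0$ this holds because $\lambda a>1$. For $y\ge1$ we have $\chi(y)=z/(a+\lambda z)$, and it follows from $(z+\lambda a)(a+\lambda z)-(1+\lambda)^2az=\lambda(z-a)^2$. Since $\E(Y-1)\le a$, the claim follows again.
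\end{proof}

The next two lemmas concern $K$-fold rules on $n$ uniforms with candidates in $\G_\lambda$, where $K\ge2$.

\begin{lemma}[Variance]\label{lem:var}
$\var S\le\dfrac{K^2}{4(K-1)}\,rn$.
\end{lemma}

\begin{proof}
Norms and inner products are those of $L^2[0,1]$. Let $z_i=x_i-1$ and $z^*=s_\lambda-1$, so that $\|z^*\|^2=r$. The functions $x_i-x_i(\lambda)$ and $s_\lambda-x_i$ are both non-positive on $[0,\lambda]$ and both non-negative on $(\lambda,1]$. The second has integral zero. Hence $\langle z_i,z^*-z_i\rangle\ge0$, which is equivalent to
\begin{equation}\label{eq:ball}
\|z_i-z^*/2\|\le\varrho:=\sqrt r/2 .
\end{equation}
Let $\bar z_i=\E z_i$, a deterministic function with integral zero. With $I_1,\dots,I_K$ the folds, write
\[
S-n=\sum_i\bar z_i(U_i)+\sum_{k=1}^KF_k,\qquad F_k=\sum_{i\in I_k}(z_i-\bar z_i)(U_i).
\]
The variables $(z_i-\bar z_i)(U_i)$ and $\bar z_j(U_j)$ are uncorrelated. For $j\ne i$ this follows by integrating over $U_i$ first. For $j=i$ the covariance is $\E\langle z_i-\bar z_i,\bar z_i\rangle=0$. Given the other folds, the terms of $F_k$ are independent and centered. Using $(\sum_kF_k)^2\le K\sum_kF_k^2$, we obtain
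\[
\var S\le\sum_i\big(\|\bar z_i\|^2+K\,\E\|z_i-\bar z_i\|^2\big).
\]
Fix $i$ and let $a=\|\bar z_i-z^*/2\|$. Then $\|\bar z_i\|\le\varrho+a$, and \eqref{eq:ball} gives $\E\|z_i-\bar z_i\|^2\le\varrho^2-a^2$. The $i$th term is therefore at most
\[
(K+1)\varrho^2+2a\varrho-(K-1)a^2\le\Big(K+1+\frac1{K-1}\Big)\varrho^2=\frac{K^2r}{4(K-1)} .\qedhere
\]
\end{proof}

\begin{lemma}[Expansion]\label{lem:exp}
For $n\ge1$ and $y>0$, we have $\P(|S-n|\ge y)\le2K\exp(-2y^2/(K^2c^2n))$. Moreover,
\[
(n+1)\,\E\Big(\frac1{C+S}\Big)=1+\frac{1-C+n^{-1}\var S}{n}+O(n^{-3/2}),
\]
where the implied constant depends only on $K$, $\lambda$ and $C$.
\end{lemma}

\begin{proof}
For the tail bound, apply Hoeffding's inequality to each fold, conditionally on the others, and take a union bound. Next let $\mu=C+n$ and $\Delta=S-n$. Then
\[
\frac1{C+S}=\frac1\mu-\frac\Delta{\mu^2}+\frac{\Delta^2}{\mu^3}-\frac{\Delta^3}{\mu^3(C+S)} .
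\]
By the tail bound, $\E|\Delta|^3=O(n^{3/2})$ and $\P(S<n/2)$ is exponentially small. As $C+S\ge C$ and $|\Delta|\le cn$, the last term has mean $O(n^{-5/2})$. The expansion follows from $\E\Delta=0$ and $\var S=O(n)$.
\end{proof}

The last lemma is a converse of Lemma~\ref{lem:fdr} for our examples.

\begin{lemma}[Lower bound on the FDR]\label{lem:lower}
Consider a sequence of leave-one-out rules under the complete null, with $C$ bounded away from zero. Suppose that all selected transformations vanish on $[0,\eta]$ for a fixed $\eta\in(0,\kappa]$. Let $M_h=\mh(p_{0,h})$, and suppose that $\max_h\P(M_h\le\sqrt\alpha\,m)$ is exponentially small in $m$. Then, for any fixed $n_0\ge0$, the procedure based on $\mh\vee n_0$ satisfies
\[
\FDR\ge\alpha\sum_{h=1}^m\E(1/M_h)-O(m^{-2}).
\]
\end{lemma}

\begin{proof}
Lower the cap in \eqref{eq:BH} to $\eta$, keeping the rule. Under the complete null this cannot increase the FDR. Let $R_h$ be the number of rejections at $p_{0,h}$. For all $p_h\le\eta$ the critical values are $\tau_\ell=\eta\wedge(\alpha\ell/(M_h\vee n_0))$. By the step-up property, $h$ is rejected exactly when $p_h\le\tau_{R_h}$, and there are then $R_h$ rejections. The FDR with cap $\eta$ is therefore
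\[
\sum_h\E\Big(\frac\eta{R_h}\wedge\frac\alpha{M_h\vee n_0}\Big).
\]
We have $R_h\le1+\#\{j\ne h:p_j\le\eta\}$. So, outside an event of exponentially small probability, $R_h\le\eta m/\sqrt\alpha$ and $M_h>\sqrt\alpha\,m\ge n_0$. The minimum then equals $\alpha/M_h$. The exceptional event is negligible because $1/M_h\le1/C$.
\end{proof}

\subsection{Proofs of results}

\begin{proof}[Proof of Lemma~\ref{lem:fdr}]
Fix $h\in\Hn$ and the other $p$-values, and put $a=\alpha/\mh(p_{0,h})$. The number $R(u)$ of rejections when $p_h=u$ is non-increasing on $[0,\kappa]$. Let $\mathcal R\subset[0,\kappa]$ be the set of $u$ at which $h$ is rejected, and assume that it is not empty. On $\mathcal R$ we have $u\le aR(u)$.

Let $k=R(u_0)\ge1$ be the minimum of $R$ on $\mathcal R$, with $u_0\in\mathcal R$. Every $u\in\mathcal R$ satisfies $u\le ak$: either $u\le u_0\le ak$, or $u>u_0$ and $R(u)\le k$. The conditional contribution of $h$ to the FDR is thus at most $\P(p_h\le ak)/k\le a$.
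\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:parity}]
Let $N=\#\{j:p_j\in B\}$. If $N$ is even, the indices with $p_i\in B$ use $g'$ and the others use $g$. Then $\mh=C+\sum_i(x\wedge x')(p_i)$. If $N$ is odd, then $\mh=C+\sum_i(x\vee x')(p_i)$. Divided by $m$, these two expressions converge in probability to $1-d$ and $1+d$.

Fix $\eta\in(0,\kappa)$. For $\beta\in(0,1)$, let $E(\beta)$ be the event that $p_{(\ell)}\le\eta\wedge(\beta\ell/m)$ for some $\ell\ge1$. Without the cap $\eta$, this event has probability exactly $\beta$ \citep{Simes}. By the Glivenko--Cantelli theorem, the probability that $\eta<p_{(\ell)}\le\beta\ell/m$ for some $\ell$ tends to zero. Hence $\P(E(\beta))\to\beta$.

Condition on the indices and values of the $p$-values in $[0,\eta]$. This determines $E(\beta)$. Conditionally, $N$ is binomial with success probability $|B|/(1-\eta)\in(0,1)$, where $|B|$ is the Lebesgue measure of $B$. Its number of trials tends to infinity in probability. Therefore
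\[
\P\big(E(\beta),\ N\equiv j\bmod2\big)\to\beta/2\qquad(j=0,1).
\]

Now take positive $\beta_0<\alpha/(1-d)$ and $\beta_1<\alpha/(1+d)$. Both are less than one. Outside an event of vanishing probability, \eqref{eq:BH} makes a rejection on $E(\beta_j)\cap\{N\equiv j\bmod2\}$. So $\liminf\FDR\ge(\beta_0+\beta_1)/2$, and this can be made arbitrarily close to $\alpha/(1-d^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loo}]
For (a), by Lemma~\ref{lem:reduce} it suffices to show that
\begin{equation}\label{eq:goal}
\E\Big(\frac1{c+S}\Big)\le\frac1{(n+1)(1-\delta^2)}
\end{equation}
for leave-one-out rules on $n$ uniforms with candidates in $\M_{\lambda_0,\lambda}$. If $\lambda_0=0$, this follows from Lemmas~\ref{lem:core} and~\ref{lem:bin}, since $c\ge\min(c,2)$.

If $\lambda_0>0$, condition on $I=\{i:U_i>\lambda_0\}$ and on the $U_j$ with $j\notin I$. The latter contribute zero to $S$ almost surely. The variables $(U_i-\lambda_0)/(1-\lambda_0)$, $i\in I$, are independent and uniform. The functions $u\mapsto g_i(\lambda_0+(1-\lambda_0)u)$ form a leave-one-out rule on them, with candidates in $\M_{0,\delta}$. If $S'$ is the sum for this rule, then
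\[
c+S=\frac1{1-\lambda_0}\Big(\frac1{1-\delta}+S'\Big).
\]
By the case already proved, the left side of \eqref{eq:goal} is at most $\frac{1-\lambda_0}{1-\delta^2}\,\E\big(\frac1{|I|+1}\big)$. As $|I|\sim\Bin(n,1-\lambda_0)$, the last mean is at most $1/((n+1)(1-\lambda_0))$. This proves \eqref{eq:goal}.

For (b), apply Proposition~\ref{prop:parity} with $x=s_\lambda$ and $x'=s_{\lambda_0}$. Here $B=(\lambda,1]$ and $d=1-(1-\lambda)/(1-\lambda_0)=\delta$. Together with (a), this gives the limit.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:natural}]
Set $p_h=0$. Let $L$ and $N$ count the $p$-values above $\lambda_0$ and above $\lambda$, and put $\theta=(1-\delta)(L-1)$. An index with $p_i>\lambda$ selects $\lambda$ exactly when $N-1<\theta$. An index with $p_i\in(\lambda_0,\lambda]$ selects $\lambda$ exactly when $N<\theta$. All other indices contribute zero.

If $N\ne\lceil\theta\rceil$, the contributing indices agree, so $M_h-C$ equals $\sum_is_\lambda(p_i)$ or $\sum_is_{\lambda_0}(p_i)$. If $N=\lceil\theta\rceil$, then $M_h-C=\sum_i(s_\lambda\vee s_{\lambda_0})(p_i)$. By Hoeffding's inequality for the first two sums, Lemma~\ref{lem:lower} applies with $\eta=\kappa$. The third sum has mean $(1+\delta)(m-1)$, and it exceeds $(1+\delta/2)m$ outside an event of exponentially small probability.

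Given $L$, we have $N\sim\Bin(L,1-\delta)$, and $\lceil\theta\rceil$ is within distance one of its mean. The local limit theorem gives $\P(N=\lceil\theta\rceil)\ge a/\sqrt m$ for some $a>0$ and all large $m$. With $\mu=\E M_h=C+m-1$, it follows that
\[
\E\Big(\frac\mu{M_h}\Big)=1+\E\Big(\frac{(M_h-\mu)^2}{\mu M_h}\Big)\ge1+\frac{a'}{\sqrt m}
\]
for some $a'>0$ and all large $m$. Since $m/\mu=1-o(m^{-1/2})$, Lemma~\ref{lem:lower} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:simple} and Remark~\ref{rem:full}]
We use Lemma~\ref{lem:reduce} throughout. Under a sequential rule, $x_i(U_i)$ lies in $[0,c]$ and has mean one given $U_1,\dots,U_{i-1}$. By convexity, the conditional mean of $e^{-yx_i(U_i)}$ is at most $\lambda+\nu e^{-cy}$. Hence
\begin{equation}\label{eq:seq}
\E\Big(\frac1{c+S}\Big)\le\int_0^\infty e^{-cy}(\lambda+\nu e^{-cy})^n\,dy=\frac{1-\lambda^{n+1}}{n+1},
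\end{equation}
which proves (a).

For (b), let $S_k$ be the sum over the $k$th fold and $n_k$ its size. The Cauchy--Schwarz inequality gives
\[
\frac{(n+K)^2}{Kc+S}\le\sum_{k=1}^K\frac{(n_k+1)^2}{c+S_k}.
\]
Apply \eqref{eq:seq} to each fold, conditionally on the others. This yields $\E(1/(Kc+S))\le1/(n+K)\le1/(n+1)$.

For the remark, monotonicity gives $1=\int_0^1x_i\le x_i(u)+c(1-u)$. Thus $x_i(u)\ge\underline g(u):=(u-\lambda)_+/\nu$. The fixed function $\underline g\in\G$ has integral $\nu/2$. Applying \eqref{eq:seq} to it, with $\nu/2$ in place of $\nu$, gives $\E\big(1/(1+\sum_i\underline g(U_i))\big)\le2/((n+1)\nu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:folds}]
\emph{Upper bound.} Let $C$ be as in (a). By Lemmas~\ref{lem:var} and~\ref{lem:exp}, there is an $n_0=n_0(K,\lambda,C)\ge1$ such that $(n+1)b_n\le1$ whenever $n+1>n_0$. Apply Lemma~\ref{lem:fdr} to $\mh\vee n_0$. If $m_0\le n_0$, it gives $\FDR\le\alpha m_0/n_0\le\alpha$. If $m_0>n_0$, it gives $\FDR\le\alpha$ by Lemma~\ref{lem:reduce}.

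\emph{A scheme for lower bounds.} Under the complete null, split the hypotheses into groups of a fixed size. In every group apply the same $K$-fold rule, which looks only at that group and selects from finitely many positive Storey thresholds. Let $v$ be the variance of a group's contribution to \eqref{eq:est}, divided by the group size.

Then $M_h=C+S$, where $S$ arises from a $K$-fold rule on $m-1$ uniforms. The groups are independent and only one of them is affected by setting $p_h=0$, so $\var S=vm+O(1)$. Lemmas~\ref{lem:exp} and~\ref{lem:lower} give, for any fixed floor,
\[
\FDR\ge\alpha\Big(1+\frac{1+v-C}m\Big)-O(m^{-3/2}).
\]
No margin below $1+v$ is sufficient, that is,
\begin{equation}\label{eq:v}
C_K\ge1+v .
\end{equation}

\emph{Two folds.} The constant threshold $\lambda$ has $v=r$. Together with (a), this gives $C_2=1+r=1/(1-\lambda)$.

\emph{Three or more folds.} Choose $t\in[\kappa,\lambda)$ with $w=\lambda-t<\nu$, and let $c'=1/(1-t)$. Then $2c'>c$ and $c-c'=cc'w$. Use groups of three hypotheses from distinct folds. A hypothesis uses the threshold $t$ if both other $p$-values of its group lie in $(t,\lambda]$, and $\lambda$ otherwise.

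Let $\xi_k$ be the indicator that member $k$ uses $t$, and put $\Delta=s_t-s_\lambda$. The group contributes
\[
\sum_{k=1}^3s_\lambda(p_k)+\sum_{k=1}^3\xi_k\Delta(p_k).
\]
We have $\E\xi_k=w^2$, $\int\Delta=0$, $\int\Delta^2=cc'w$ and $\int\Delta s_\lambda=-cc'w$. For $k\ne l$, the term $\xi_k\Delta(p_k)$ is uncorrelated with $s_\lambda(p_l)$. Also, $\xi_k\xi_l=1$ exactly when all three $p$-values lie in $(t,\lambda]$, where $\Delta=c'$. So $\E(\xi_k\xi_l\Delta(p_k)\Delta(p_l))=w^3c'^2$. Altogether,
\[
v=r-2cc'w^3+cc'w^3+2c'^2w^3=r+c'(2c'-c)w^3>r .
\]
By \eqref{eq:v}, $C_K>1+r$ for $K\ge3$. This completes (b).

\emph{Linear growth.} Use groups of $K$ blocks of size $b$, one block in each fold. Let $Z_k$ be the sum of $s_\lambda(p_i)-1$ over block $k$. Put $\sigma_k=1$ if $Z_k\ge0$ and $\sigma_k=-1$ otherwise, and
\[
a_k=\frac12\Big(1+\prod_{l\ne k}\sigma_l\Big).
\]
Block $k$ uses the threshold $\lambda$ if $a_k=1$, and a threshold $t\in(0,\lambda)$ otherwise. As $t\downarrow0$, the centered contribution of the group converges in $L^2$ to $\sum_ka_kZ_k$. Hence \eqref{eq:v} holds with $v=\E(\sum_ka_kZ_k)^2/(Kb)$.

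Since $a_k$ is independent of $Z_k$, we have $\E(a_kZ_k)^2=br\,\E a_k$. For $k\ne l$, condition on the remaining blocks, and let $\Pi\in\{-1,1\}$ be the product of their signs. Then $a_ka_lZ_kZ_l$ is the product of the independent factors $Z_k(1+\Pi\sigma_k)/2$ and $Z_l(1+\Pi\sigma_l)/2$. Each has mean $\Pi\,\E|Z_1|/2$. Therefore
\[
v=\frac r2\Big(1+(\E\sigma_1)^{K-1}\Big)+\frac{(K-1)(\E|Z_1|)^2}{4b}.
\]
As $b\to\infty$, the central limit theorem and uniform integrability give $\E\sigma_1\to0$ and $(\E|Z_1|)^2/b\to2r/\pi$. This proves the first bound in (c). For $\lambda=1/2$ take $b=1$. Then $r=1$, $\E\sigma_1=0$ and $|Z_1|=1$, so $v=(K+1)/4$. The upper bound in (c) follows from (a), since $K^2/(K-1)=K+1+1/(K-1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:discrete}]
While $p_h$ increases within $[0,\kappa]$, no $g_i$ changes and $\tilde p_h$ increases stochastically. So Lemma~\ref{lem:fdr} applies to all three estimators, with or without a floor. It remains to check the conclusion of Lemma~\ref{lem:reduce}.

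For $i\in\Hn$, the variables $U_i=\tilde p_i$ are independent and uniform, and $p_i=q_i(U_i)$. Set $p_h=0$ and condition on the non-null $p$-values. The $g_i$ with $i\in\Hn\setminus\{h\}$ then form a rule of the same type on $m_0-1$ uniforms, and $W\ge C+S$. Hence
\[
\E\big(1/\mh^{\rm rand}(p_{0,h})\big)=\E(1/W)\le b_{m_0-1}.
\]
The same bound holds for $\mh^{\rm mean}$, which is at least $\mh^{\rm rand}$ by Jensen's inequality.

The null terms of $\mh^{\rm resc}$ are $(g_i\circ q_i)(U_i)/\nu(g_i\circ q_i)$. The function $g_i\circ q_i$ is non-decreasing and at least $g_i$. It therefore lies in $\G_\lambda$ if $g_i$ does, and in $\M_{0,\lambda}$ if $g_i\in\M_{\lambda_0,\lambda}$. The bounds for these two sets of candidates apply.
\end{proof}

\end{document}
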